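\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ct}{\mathsf{H}}

\title{\bf The Limits of Receding-Horizon Policy Gradient for LQR\\ with Constrained Gains: A Numerical-Radius Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Receding-horizon policy gradient (RHPG) learns the optimal gain $K^*$ of the linear quadratic regulator (LQR) by solving one-step problems backward in time. We study how far its guarantee extends when the gains are confined to a class that contains $K^*$. Let $F$ be the optimal closed-loop matrix, in coordinates where the sampled state has identity covariance. If the numerical radius of $F$ is at most one, then RHPG with exactly solved stages converges to $K^*$ on every such closed convex class, from every terminal weight. For every plant with at least three independent inputs, this condition is also necessary: when it fails, there are a line segment of gains and a terminal weight for which RHPG returns the same destabilizing gain at every horizon. Without convexity, the same statements hold with the spectral norm in place of the numerical radius. For static output feedback, we further show that no choice of cost weights, horizon $N\geq2$, and sampling covariances of bounded condition number works for all plants, even among stable plants with $K^*=0$.
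\end{abstract}

\section{Introduction}
Policy gradient methods tune a controller from simulated costs, and they let the designer prescribe the form of that controller. A gain may have to be sparse, use only measured outputs, or respect bounds on its entries. For the linear quadratic regulator (LQR) with an unrestricted gain, Zhang and Ba\c{s}ar \cite{ZB} showed that receding-horizon policy gradient (RHPG) finds the optimal gain $K^*$ without the stabilizing initial guess required in \cite{Fazel}. RHPG moves backward in time. Each stage draws a fresh state from a fixed distribution and optimizes the first gain of a rollout, with the later gains frozen. The method is proposed in \cite{ZB} as a template for problems beyond LQR.

The template is especially attractive under constraints. On a convex class of gains, every stage still minimizes a strongly convex quadratic, although the infinite-horizon problem is nonconvex. However, the minimizer need no longer be optimal for all states at once, so the sampling distribution begins to matter. We ask how far the guarantee of \cite{ZB} extends in the most favorable case, where the class contains $K^*$ and the constraint costs nothing at the optimum.

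Let $\Sigma_0>0$ be the sampling covariance, let $F=\Sigma_0^{-1/2}(A-BK^*)\Sigma_0^{1/2}$, and let $w(F)$ be its numerical radius. Our results are as follows; all but the third concern exactly solved stages.
\begin{enumerate}
\item If $w(F)\leq1$, then RHPG converges to $K^*$ on every closed convex class containing $K^*$, from every terminal weight. The converse holds for each plant with $\rank B\geq\min\{3,n\}$, where $n$ is the state dimension. For arbitrary closed classes containing $K^*$, the corresponding threshold is $\|F\|\leq1$ (Theorem \ref{thm:threshold}).
\item If $\rank B\geq2$, then in the worst case $N$ stages multiply an overestimate of the optimal cost by $\|F^N\|^2$ without constraints, by a factor between $w(F)^{2N}$ and $4w(F)^{2N}$ on convex classes, and by $\|F\|^{2N}$ on closed classes (Theorem \ref{thm:amp}).
\item If a closed convex class contains any gain whose closed loop has numerical radius below one in these coordinates, then the costs produced by RHPG stay bounded, even with inexact stages. If that gain is $K^*$, then $O(\log(1/\epsilon))$ stages, each solved to $O(\epsilon^2)$ in value, give an $\epsilon$-accurate gain (Theorem \ref{thm:robust}).
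\item Fix a nonzero output matrix that does not reveal the whole state, all cost weights, and a bound on the condition numbers of the sampling covariances. There is a stable plant with $K^*=0$ that output-feedback RHPG destabilizes at every horizon $N\geq2$ (Theorem \ref{thm:sof}).
\end{enumerate}

\subsection{Literature Review}
The analysis in \cite{ZB} concerns unrestricted gains. Moghaddam, Olshevsky and Gharesifard \cite{MOG} corrected and sharpened its error propagation using the nonexpansiveness of the Riccati map. Under a constraint, the exact stage update is no longer the Riccati map, so these arguments do not apply. The output-feedback extension mentioned in \cite{ZB} learns a full-order filter \cite{ZMBB}, and our examples do not contradict it. Shakeri, Baranyi and Mesbahi \cite{SBM} recently applied RHPG to polytopic controller synthesis. For a sparsity pattern and $\Sigma_0=I$, the exact recursion studied here is essentially the ``one-step method'' of decentralized control \cite{Viegas}. We know of no earlier necessary and sufficient convergence condition for constrained RHPG.

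RHPG is an instance of policy search by dynamic programming \cite{PSDP}. Guarantees for policy search commonly assume that the class is closed under policy improvement; see \cite{BR}. Krishnamurthy, Li and Sekhari \cite{KLS} showed that, in Markov decision processes without such closure, policy search by dynamic programming can amplify errors exponentially in the horizon. For value approximation, divergence despite an exactly representable solution goes back at least to Tsitsiklis and Van Roy \cite{TVR}, and \cite{Perdomo} gives a spectral criterion for linear policy evaluation. The possibility of failure is thus familiar from other settings. Our upper bound $\|F\|^{2N}$ is also a version of the usual change-of-measure argument. The contributions here are the weaker condition that suffices under convexity, and converses that hold plant by plant.

For ordinary policy gradient, the role of the initial distribution has been studied under static output feedback \cite{Duan} and when the training states do not span the state space \cite{Razin}. Our main tool is Ando's characterization of the numerical radius \cite{Ando}. We also use the lower estimate on value iterates from relaxed dynamic programming \cite{LR}, and the classical observation that nonsquare systems generically have no transmission zeros \cite{DW}. We prove the versions of these last two facts that we need.

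\subsection{Notations}
For a matrix $X$, we write $\|X\|$ for the spectral norm and $|X|$ for the Frobenius norm. Real matrices carry the inner product $\langle X,Y\rangle=\tr(X^\top Y)$. Inequalities between symmetric matrices refer to the semidefinite order. A square matrix is Schur if its spectral radius $\rho(X)$ is less than one. Its numerical radius is
\[
w(X):=\max\{|v^{\ct}Xv| : v\in\CC^n,\ |v|=1\},
\]
where $v^{\ct}$ is the conjugate transpose. Recall that $\rho(X)\leq w(X)\leq\|X\|\leq2w(X)$. We set $0^0=1$.

\section{Preliminaries}
\subsection{Infinite-Horizon LQR}
Let $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\RR^n$, $u_t\in\RR^m$, and $(A,B)$ stabilizable. The cost is $\sum_{t\geq0}(x_t^\top Qx_t+u_t^\top Ru_t)$ with $Q,R>0$, and the initial state has mean zero and covariance $\Sigma_0>0$. For a feedback $u=-Kx$, define
\[
\cT_K(P):=Q+K^\top RK+(A-BK)^\top P(A-BK).
\]
Let $P^*>0$ solve the algebraic Riccati equation, and put $H:=R+B^\top P^*B$ and $K^*:=H^{-1}B^\top P^*A$. Then $A-BK^*$ is Schur, and completing the square gives
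\begin{equation}\label{eq:bellman}
\cT_K(P^*)=P^*+(K-K^*)^\top H(K-K^*)\qquad\text{for all }K.
\end{equation}
Let $\gamma\geq1$ be the least number with $P^*\leq\gamma Q$, and let $\sigma:=\sqrt{1-1/\gamma}$. Finally, set
\[
F_K:=\Sigma_0^{-1/2}(A-BK)\Sigma_0^{1/2},\qquad F:=F_{K^*},\qquad c(K):=\tr\big(\Sigma_0(Q+K^\top RK)\big).
\]

\subsection{Finite-Horizon Search over a Class of Gains}
A \emph{class} is a nonempty closed set $\cS\subseteq\RR^{m\times n}$. Given a terminal weight $Q_f\geq0$ and a tolerance $\delta\geq0$, a \emph{run} of RHPG on $\cS$ starts from $P_0=Q_f$ and satisfies, for $k=0,1,\dots$,
\begin{equation}\label{eq:rhpg}
\begin{gathered}
J_k(K):=\tr\big(\Sigma_0\cT_K(P_k)\big),\qquad K_k\in\cS,\qquad J_k(K_k)\leq\min_{K\in\cS}J_k(K)+\delta,\\
P_{k+1}=\cT_{K_k}(P_k).
\end{gathered}
\end{equation}
Here $J_k(K)$ is the expected cost of the rollout that applies $K,K_{k-1},\dots,K_0$ and then pays the terminal cost. It is strongly convex, so the minimum is attained. The output at horizon $N$ is $K_{N-1}$.

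We number the stages in the order in which they are solved. For $\cS=\RR^{m\times n}$, recursion \eqref{eq:rhpg} is the outer loop of \cite[Algorithm 1]{ZB}, with $h=N-1-k$ and $Q_N=Q_f$. A run is \emph{exact} if $\delta=0$. On a convex class, the exact run is unique. All of our negative results concern exact runs, so the failures are not caused by a shortage of samples.

\section{Receding-Horizon Policy Gradient under Constraints}
\subsection{The Convergence Threshold}
Without constraints, the exact run converges to $K^*$ for every $\Sigma_0$. With constraints, the finite-horizon optimal gains may lie outside $\cS$ even though their limit lies inside. The following theorem determines when the resulting errors are guaranteed to die out.

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] If $w(F)\leq1$, then $K_k\to K^*$ in the exact run on every convex class containing $K^*$, for every $Q_f\geq0$. If $\|F\|\leq1$, the same holds for every exact run on every class containing $K^*$.
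\item[(b)] Suppose that $\rank B\geq\min\{3,n\}$. If $w(F)>1$, there are a gain $K^\circ$ with $\rho(A-BK^\circ)>1$ and a weight $Q_f\geq P^*$ such that the exact run on the segment $[K^*,K^\circ]$ has $K_k=K^\circ$ for all $k$. If $\|F\|>1$, the same conclusion holds with the two-point class $\{K^*,K^\circ\}$ in place of the segment.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{app:threshold}. In part (b), the plant, the running cost and the sampling covariance are all given; only the class and the terminal weight are constructed. The gains in the failing run never change, so a stopping rule that watches successive gains would report convergence.

\subsection{Worst-Case Dependence on the Horizon}
We next quantify the effect of the horizon. For a family of classes containing $K^*$, define the amplification
\[
\mathcal A_N:=\sup\frac{\tr\big(\Sigma_0(P_N-P^*)\big)}{\tr\big(\Sigma_0(Q_f-P^*)\big)}.
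\]
The supremum is over classes in the family, weights $Q_f\geq P^*$ with $Q_f\neq P^*$, and exact runs. We write $\mathcal A_N^{\rm free}$ for the single class $\RR^{m\times n}$, $\mathcal A_N^{\rm convex}$ for the convex classes, and $\mathcal A_N^{\rm closed}$ for all classes.

\begin{theorem}\label{thm:amp}
If $\rank B\geq2$, then for every $N\geq1$,
\[
\mathcal A_N^{\rm free}=\|F^N\|^2,\qquad w(F)^{2N}\leq\mathcal A_N^{\rm convex}\leq4w(F)^{2N},\qquad \mathcal A_N^{\rm closed}=\|F\|^{2N}.
\]
The upper bounds hold for every $B$.
\end{theorem}

The proof is in \S\ref{app:amp}. The first identity is a standard property of the Riccati recursion, included for comparison. Taking $2N$-th roots, the three families have exponential rates $\rho(F)$, $w(F)$ and $\|F\|$, respectively. Only the first is always less than one.

\subsection{Inexact Stages and Classes without $K^*$}
Strictly below the threshold, stage errors do not accumulate with the horizon. Part of this conclusion does not need $K^*\in\cS$.

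\begin{theorem}\label{thm:robust}
Consider a run with tolerance $\delta\geq0$ and terminal weight $Q_f\geq0$ on a convex class $\cS$. Let $N\geq1$.
\begin{enumerate}
\item[(a)] If $\bar K\in\cS$ and $w:=w(F_{\bar K})<1$, then
\[
\sqrt{\tr(\Sigma_0P_N)}\leq2w^N\sqrt{\tr(\Sigma_0Q_f)}+\frac{2}{1-w}\Big(\sqrt{c(\bar K)}+\sqrt\delta\Big).
\]
\item[(b)] If $K^*\in\cS$ and $w:=w(F)<1$, then, with $r:=\max\{w,\sigma\}$,
\[
\sqrt{1-\sigma^{2(N-1)}}\,\big|H^{1/2}(K_{N-1}-K^*)\Sigma_0^{1/2}\big|
\leq2w^N\sqrt{\tr(\Sigma_0Q_f)}+2Nr^{N-1}\sqrt{c(K^*)}+\frac{2\sqrt\delta}{1-w}.
\]
\end{enumerate}
\end{theorem}

We defer the proof to \S\ref{app:robust}. By part (b), $N=O(\log(1/\epsilon))$ and $\delta=O(\epsilon^2)$ suffice for $\|K_{N-1}-K^*\|\leq\epsilon$, with constants that do not depend on $\cS$. This is the constrained counterpart of the generalized principle of optimality in \cite{ZB}.

\begin{remark}
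If $Q_f>0$, part (a) yields a stabilizing periodic controller with gains in $\cS$. Indeed, it gives $P_k\leq\bar\gamma Q$ for some $\bar\gamma>1$ and all $k$. With $M_k=A-BK_k$, we get
\[
M_k^\top P_kM_k\leq P_{k+1}-Q\leq(1-1/\bar\gamma)P_{k+1}.
\]
Hence $\Phi=M_0M_1\cdots M_{N-1}$ satisfies $\Phi^\top Q_f\Phi\leq(1-1/\bar\gamma)^N\bar\gamma Q$. For large $N$ we have $\|\Phi\|<1$, so repeating $K_{N-1},\dots,K_0$ stabilizes the plant. We make no claim about the single gain $K_{N-1}$ in this case.
\end{remark}

\subsection{Static Output Feedback}
The failing terminal weight in Theorem \ref{thm:threshold}(b) depends on the plant. We now let the designer choose first, and use the standard class $\cS_C:=\{LC : L\in\RR^{m\times p}\}$ for an output matrix $C\in\RR^{p\times n}$. We also allow a different sampling covariance at each stage of \eqref{eq:rhpg}.

\begin{theorem}\label{thm:sof}
Fix $C$ with $0<\rank C<n$, weights $Q,R>0$ and $Q_f\geq0$, and numbers $\kappa\geq1$ and $\Gamma>1$. There is a plant with $\rho(A)=1/2$, $\rank B=1$ and $K^*=0$ that has the following property. For every sequence of positive definite sampling covariances with condition numbers at most $\kappa$, the exact run on $\cS_C$ satisfies
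\[
\rho(A-BK_{N-1})\geq\Gamma\qquad\text{for all }N\geq2.
\]
\end{theorem}

The proof is in \S\ref{app:sof}. The covariances may be chosen adaptively and with full knowledge of the plant. Note that the zero gain, one of the initializations suggested in \cite{ZB}, is already optimal for this plant.

\section{A Two-State Example}\label{sec:example}
The threshold of Theorem \ref{thm:threshold} is attained by a sparsity constraint on a single-input plant. For $s>0$, let
\[
A=s\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\quad B=\begin{bmatrix}1\\2\end{bmatrix},\quad Q=\begin{bmatrix}5&-3\\-3&2\end{bmatrix},\quad R=1,\quad\Sigma_0=I,\quad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Write $A=af^\top$ with $a=(1,1)^\top$ and $f=s(-1,1)^\top$. Since $f^\top a=0$, $a^\top Qa=1$ and $B^\top Qa=0$, we have $P^*=Q+ff^\top$, $K^*=0$ and $H=2+s^2$. The matrix $F=A$ is nilpotent, with
\[
\rho(F)=0,\qquad w(F)=s,\qquad\|F\|=2s.
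\]
Unconstrained RHPG returns $K^*$ exactly for all $N\geq2$. For $s\leq1$, Theorem \ref{thm:threshold}(a) gives convergence on $\cS_C$ from every terminal weight, whereas the norm condition covers only $s\leq1/2$.

Now let $s>1$ and $Q_f=P^*+d_0e_2e_2^\top$, where $e_2=(0,1)^\top$ and $d_0\geq H/(s-1)$. Suppose that $P_k=P^*+\pi_kff^\top+d_ke_2e_2^\top$, and put $u_k=(H+s^2\pi_k)/(4d_k)$. The unconstrained stage minimizer is $f^\top/(2+2u_k)$, and the constrained one sets its second entry to zero. Substitution shows that $P_{k+1}$ has the same form, with
\[
\pi_{k+1}=\frac{u_kd_k}{1+u_k},\qquad d_{k+1}=\frac{s^2d_k}{1+u_k},\qquad u_{k+1}=\frac{u_k}{4}+\frac{H}{4d_{k+1}}.
\]
By induction, $u_k\leq s-1$ and $d_{k+1}\geq sd_k$. The characteristic polynomial of $A-BK_k$ is
\[
z^2-\frac{sz+s^2}{2(1+u_k)},
\]
and its value at $z=1$ is at most $(1-s)/2<0$. Thus every $K_k$ is destabilizing. Moreover, $u_k\to0$ and $d_{k+1}/d_k\to w(F)^2$, the largest exponential rate that Theorem \ref{thm:amp} permits.

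\section{Discussions}
\subsection{Selecting the Sampling Covariance}
A good covariance always exists. By \eqref{eq:bellman}, the matrix $T=(P^*)^{1/2}(A-BK^*)(P^*)^{-1/2}$ has $\|T\|\leq\sigma$, and $\Sigma_0=(P^*)^{-1}$ gives $F=T$. This choice depends on the unknown plant, so it is useful to know how accurately it must be made.

Let $\chi$ be the condition number of $W=\Sigma_0^{1/2}P^*\Sigma_0^{1/2}$. For a unit vector $v$, the Cauchy--Schwarz and Kantorovich inequalities give
\[
|v^{\ct}Fv|\leq\|T\|\sqrt{(v^{\ct}Wv)(v^{\ct}W^{-1}v)}\leq\sigma\,\frac{\chi+1}{2\sqrt\chi}.
\]
Hence $\chi\leq1+2/\sqrt\gamma$ ensures convergence on convex classes containing $K^*$. The analogous estimate $\|F\|\leq\sigma\sqrt\chi$ only allows $\chi\leq1+1/(\gamma-1)$.

\subsection{A Deterministic Initial State}
It is suggested in \cite[\S5.2]{ZB} that the analysis of RHPG carries over unchanged to one fixed, unknown initial state $x_0$. In that case the stage objective $x_0^\top\cT_K(P_k)x_0$ determines only $Kx_0$. One might still expect success if the undetermined part of the gain is initialized correctly. This also fails.

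\begin{corollary}
Let $n\geq2$, and fix $x_0\neq0$, $Q,R>0$ and $Q_f\geq0$. Solve each unconstrained stage by running exact gradient descent to convergence, starting from zero or, after the first stage, from the previous gain. There is a plant with Schur $A$ and $K^*=0$ for which the output is destabilizing at every horizon $N\geq2$.
\end{corollary}
\begin{proof}
Let $K^u=(R+B^\top P_kB)^{-1}B^\top P_kA$. The gradient is $2(R+B^\top P_kB)(K-K^u)x_0x_0^\top$. So the iterates stay in $\cS_C$ with $C=x_0^\top$, and their limit is $K^ux_0x_0^\top/|x_0|^2$. This is the exact stage solution on $\cS_C$ with identity covariance. Apply Theorem \ref{thm:sof}.
\end{proof}

\section{Conclusion}
For plants with at least three independent inputs, the convergence guarantee of RHPG extends to all closed convex classes containing $K^*$ exactly when $w(F)\leq1$. The condition is sufficient for every plant, and its constant cannot be raised even for single-input static output feedback. We have not determined the plant-by-plant threshold when $B$ has rank one or two and $\rank B<n$, or when only linear subspaces are allowed as classes.

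\appendix
\section{A Square-Root Form of the Recursion}\label{app:root}
In \S\ref{app:root}--\S\ref{app:robust}, we take $\Sigma_0=I$. This is achieved by the change of state $x\mapsto\Sigma_0^{-1/2}x$, which preserves convexity of classes, $\rank B$, $H$ and $\gamma$. Then $F_K=A-BK$. For a run, write $\Delta_k=K_k-K^*$ and $M_k=F-B\Delta_k$.

Ando's theorem \cite{Ando} states that a square matrix $T$ has $w(T)\leq1$ if and only if
\[
\begin{bmatrix}X&T/2\\T^{\ct}/2&I-X\end{bmatrix}\geq0
\]
for some Hermitian $X$. If $T$ is real, we may take the real part of this block matrix and factor it as $\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]^\top$. After scaling, every real $T$ with $w(T)\leq w$ can therefore be written as
\begin{equation}\label{eq:ando}
T=2w\,UV^\top,\qquad UU^\top+VV^\top=I,\qquad U,V\in\RR^{n\times2n}.
\end{equation}
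In particular, $|Y|^2=|YU|^2+|YV|^2$ for every matrix $Y$ with $n$ columns.

Given a run, a matrix $Y_0$, and affine matrix-valued maps $G_k$, define
\[
Z_k(K):=\begin{bmatrix}G_k(K)\\Y_k(A-BK)\end{bmatrix},\qquad Y_{k+1}:=Z_k(K_k).
\]
We use three choices.
\begin{enumerate}
\item[(I)] Take $Y_0=Q_f^{1/2}$ and $G_k(K)=\left[\begin{smallmatrix}Q^{1/2}\\R^{1/2}K\end{smallmatrix}\right]$. Then $Y_k^\top Y_k=P_k$.
\item[(II)] Take $Y_0=Q_f^{1/2}$, $\eta_k=\sigma^{2k}$, and
\[
G_k(K)=\begin{bmatrix}\sqrt{1-\eta_k}\,H^{1/2}(K-K^*)\\ \sqrt{\eta_k}\,R^{1/2}K\\ \sqrt{\eta_k}\,(Q-P^*/\gamma)^{1/2}\end{bmatrix}.
\]
Then $Y_k^\top Y_k=P_k-(1-\eta_k)P^*$ and $|G_k(K^*)|\leq\sigma^k\sqrt{c(K^*)}$.
\item[(III)] If $Q_f\geq P^*$, take $Y_0=(Q_f-P^*)^{1/2}$ and the maps in (II) with $\eta_k\equiv0$. Then $Y_k^\top Y_k=P_k-P^*$ and $G_k(K^*)=0$.
\end{enumerate}
To verify (II) and (III), suppose that the formula for $Y_k^\top Y_k$ holds at $k$. By \eqref{eq:bellman},
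\begin{align*}
\cT_K(P_k)&=\eta_k(Q+K^\top RK)+(1-\eta_k)\cT_K(P^*)+(A-BK)^\top Y_k^\top Y_k(A-BK)\\
&=Z_k(K)^\top Z_k(K)+(1-\sigma^2\eta_k)P^*,
\end{align*}
which gives the formula at $k+1$. In all three cases, $J_k(K)-|Z_k(K)|^2$ does not depend on $K$.

\begin{lemma}\label{lem:main}
Consider a run with tolerance $\delta$ on a convex class $\cS$, and any of the choices (I)--(III). Let $\bar K\in\cS$, $w\geq w(F_{\bar K})$ and $g_k:=|G_k(\bar K)|+\sqrt\delta$. Then, for all $N\geq1$,
\[
|Y_N|\leq2w^N|Y_0|+2\sum_{k=0}^{N-1}w^{N-1-k}g_k.
\]
\end{lemma}
\begin{proof}
Factor $F_{\bar K}$ as in \eqref{eq:ando}, and put $a_k=|Y_kU|$. Let $\hat K$ minimize $J_k$ over $\cS$, and let $\hat Z=Z_k(\hat K)$. This is the point of least norm in the convex set $Z_k(\cS)$, so
\begin{equation}\label{eq:proj}
|\hat Z|^2\leq\langle\hat Z,Z_k(K)\rangle\qquad\text{for all }K\in\cS.
\end{equation}
Taking $K=K_k$ gives $|Y_{k+1}-\hat Z|^2\leq|Y_{k+1}|^2-|\hat Z|^2\leq\delta$. Taking $K=\bar K$ gives
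\begin{equation}\label{eq:key}
|\hat Z|^2\leq|\hat Z|\,|G_k(\bar K)|+2w\big\langle Y_k(A-B\hat K)V,\,Y_kU\big\rangle.
\end{equation}
Since $Y_k(A-B\hat K)V$ is a block of $\hat ZV$, it follows for $\hat Z\neq0$ that
\[
|\hat Z|\leq|G_k(\bar K)|+2wa_k\frac{|\hat ZV|}{|\hat Z|}.
\]
In particular, $|\hat Z|\leq|G_k(\bar K)|+2wa_k$. Next, multiply the displayed inequality by $|\hat ZU|/|\hat Z|\leq1$ and use $2|\hat ZU|\,|\hat ZV|\leq|\hat Z|^2$. This gives $|\hat ZU|\leq|G_k(\bar K)|+wa_k$. Both bounds are trivial if $\hat Z=0$. As $\|U\|\leq1$, we conclude that
\[
a_{k+1}\leq wa_k+g_k,\qquad|Y_{k+1}|\leq2wa_k+g_k.
\]
Iterate the first inequality from $a_0\leq|Y_0|$, and apply the second at $k=N-1$.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
\paragraph{Part (a), convex classes.}
Use choice (II), $\bar K=K^*$ and $w=1$, so that $F=2UV^\top$. The numbers $g_k$ are summable, and Lemma \ref{lem:main} shows that $|Y_k|$ is bounded. Since $\sqrt{1-\eta_k}H^{1/2}\Delta_k$ is a block of $Y_{k+1}$ and $\eta_k\to0$, the sequence $\Delta_k$ is bounded as well.

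For an exact run, $\hat Z=Y_{k+1}$ in \eqref{eq:key}. Substitute
\[
|Y_{k+1}|^2=a_{k+1}^2+|G_k(K_k)V|^2+|Y_kM_kV|^2
\]
and complete the square to obtain
\[
a_{k+1}^2+|G_k(K_k)V|^2+|Y_k(M_kV-U)|^2\leq a_k^2+g_k|Y_{k+1}|.
\]
Summing over $k$ shows that
\begin{equation}\label{eq:slack}
\Delta_kV\to0,\qquad|Y_k(M_kV-U)|\to0.
\end{equation}

Let $\bar\Delta_0$ be a cluster point of $(\Delta_k)$. It suffices to prove that $\bar\Delta_0=0$. By a diagonal argument, there is a subsequence $(k_i)$ such that $\Delta_{k_i+j}\to\bar\Delta_j$ for every $j\geq0$. Define
\[
y_0=0,\qquad y_1=\bar\Delta_0,\qquad y_{j+1}=y_j(F-B\bar\Delta_j)\quad(j\geq1).
\]
For $j\geq1$, the matrix $Y_{k+j}$ contains the block $\sqrt{1-\eta_k}H^{1/2}\Delta_kM_{k+1}\cdots M_{k+j-1}$. Passing to the limit in \eqref{eq:slack} thus gives
\begin{equation}\label{eq:limit}
y_{j+1}V=y_jFV,\qquad y_{j+1}V=y_jU\qquad(j\geq0).
\end{equation}
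For $j=0$, both identities say that $\bar\Delta_0V=0$.

Put $s_j=y_{j+1}F^\top=2y_{j+1}VU^\top$. Then $s_0=0$, and the first identity in \eqref{eq:limit} gives $s_j=y_jFF^\top$. The second gives, for $j\geq1$,
\[
2y_j=2y_jUU^\top+2y_jVV^\top=s_j+y_{j-1}F.
\]
Consequently, $s_1=2\bar\Delta_0$ and
\[
s_{j+1}F^\top=2y_{j+1}F^\top-y_jFF^\top=s_j\qquad(j\geq0).
\]
Thus $s_{n+1}(F^\top)^{n+1}=s_0=0$. The left kernels of the $n$-th and $(n+1)$-th powers of an $n\times n$ matrix coincide. Hence $s_1=s_{n+1}(F^\top)^n=0$, as required.

\paragraph{Part (a), arbitrary classes.}
Use choice (II) again, and let $\Theta=(I-FF^\top)^{1/2}$. Comparison with $K^*$ gives
\[
|Y_{k+1}|^2\leq|Z_k(K^*)|^2=|G_k(K^*)|^2+|Y_k|^2-|Y_k\Theta|^2.
\]
So $|Y_k|$ is bounded and $|Y_k\Theta|\to0$. Suppose that $|Y_kF^j\Theta|\to0$ for some $j$. Looking at the blocks of $Y_{k+1}$, we get $\Delta_kF^j\Theta\to0$ and $|Y_kM_kF^j\Theta|\to0$. Since $F=M_k+B\Delta_k$, this gives $|Y_kF^{j+1}\Theta|\to0$. By induction, $|Y_kF^j\Theta|\to0$ for every $j$.

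As $F$ is Schur, $\sum_{j<q}F^j\Theta^2(F^j)^\top=I-F^q(F^q)^\top>0$ for large $q$. Therefore $|Y_k|\to0$, and $\Delta_k\to0$.

\paragraph{Part (b).}
For $n=1$ we have $w(F)=\|F\|<1$, so assume $n\geq2$. For $v\in\CC^n$, let $S_v\in\RR^{2\times n}$ have rows $\re v^{\ct}$ and $\im v^{\ct}$. We need the following lemma, which is proved in \S\ref{app:assign}.

\begin{lemma}\label{lem:assign}
Let $F$ be real and Schur, and let $\rank B\geq2$. For every $v$ in a dense subset of the unit sphere of $\CC^n$ and every $\lambda\in\CC$, there is a real $\Delta$ such that $M=F-B\Delta$ satisfies $v^{\ct}M=\lambda v^{\ct}$. If also $\rank B\geq\min\{3,n\}$, the dense subset and $\Delta$ can be chosen so that $\sup_j|\lambda|^{-j}\|M^j\|<\infty$ whenever $|\lambda|>1$.
\end{lemma}

Given such $v$, $\lambda$, $\Delta$ and $M$, and a number $\omega>0$, set
\[
\mu=|\lambda|,\qquad K^\circ=K^*+\Delta,\qquad D_v=S_v^\top S_v,\qquad Q_f=P^*+\omega D_v.
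\]
We have $S_vM=\Lambda S_v$, where $\Lambda$ is $\mu$ times a plane rotation. Also, $\langle S_vX,S_vX'\rangle=\re(v^{\ct}X'X^\top v)$ for real $X,X'$. Hence
\begin{equation}\label{eq:Dv}
\begin{gathered}
\tr D_v=1,\qquad M^\top D_vM=\mu^2D_v,\\
\tr(M^\top D_vF)=\re(\bar\lambda\,v^{\ct}Fv),\qquad\tr(F^\top D_vF)=|F^\top v|^2.
\end{gathered}
\end{equation}
Suppose that $K_0=\dots=K_{k-1}=K^\circ$. By \eqref{eq:bellman},
\begin{equation}\label{eq:Dk}
D_k:=P_k-P^*=\omega\mu^{2k}D_v+E_k,\qquad E_k:=\sum_{j<k}(M^j)^\top\Delta^\top H\Delta M^j\geq0.
\end{equation}
With $M(t)=F+t(M-F)$, the stage objective on the line through $K^*$ and $K^\circ$ is
\[
\phi_k(t):=J_k(K^*+t\Delta)=\tr P^*+t^2\tr(\Delta^\top H\Delta)+\tr\big(M(t)^\top D_kM(t)\big).
\]
Below, $c_1$ and $c_2$ denote constants independent of $k$ and $\omega$.

If $0<\mu<|v^{\ct}Fv|$ and $\lambda$ has the same argument as $v^{\ct}Fv$, then \eqref{eq:Dv} and \eqref{eq:Dk} give
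\begin{equation}\label{eq:stick1}
\begin{aligned}
\tfrac12\phi_k'(1)&=\tr(\Delta^\top H\Delta)+\tr\big(M^\top D_k(M-F)\big)\\
&\leq c_1(1+\|E_k\|)-\omega\mu^{2k+1}\big(|v^{\ct}Fv|-\mu\big).
\end{aligned}
\end{equation}
When the right side is negative, $K^\circ$ is the unique minimizer of $J_k$ on the segment. If instead $0<\lambda=\mu<|F^\top v|$, then
\begin{equation}\label{eq:stick2}
\phi_k(1)-\phi_k(0)\leq c_1(1+\|E_k\|)-\omega\mu^{2k}\big(|F^\top v|^2-\mu^2\big).
\end{equation}
When the right side is negative, $K^\circ$ is the unique minimizer on the two-point class.

If $w(F)>1$, density lets us choose $v$ and $\lambda$ as in \eqref{eq:stick1} with $\mu>1$. If $\|F\|>1$, we choose them as in \eqref{eq:stick2} with $\mu>1$. In both cases, the second part of Lemma \ref{lem:assign} gives $1+\|E_k\|\leq c_2\mu^{2k}$. A single large $\omega$ then makes the relevant right side negative for every $k$. By induction, $K_k=K^\circ$ for all $k$. Finally, $\rho(A-BK^\circ)\geq\mu>1$. \qed

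\section{Proof of Theorem \ref{thm:amp}}\label{app:amp}
Let $D_k=P_k-P^*\geq0$. Without constraints, \eqref{eq:bellman} gives
\[
D_{k+1}=F^\top\big(D_k-D_kB(H+B^\top D_kB)^{-1}B^\top D_k\big)F.
\]
So $D_N\leq(F^N)^\top D_0F^N$, with equality up to $O(\|D_0\|^2)$ as $D_0\to0$. Take $D_0=\omega uu^\top$, where $u$ is a top left singular vector of $F^N$, and let $\omega\downarrow0$. This proves $\mathcal A_N^{\rm free}=\|F^N\|^2$.

For the other upper bounds, use choice (III), so that $\tr D_k=|Y_k|^2$. On a convex class, Lemma \ref{lem:main} with $\bar K=K^*$ gives $|Y_N|\leq2w(F)^N|Y_0|$. On any class containing $K^*$, we have $|Y_{k+1}|\leq|Z_k(K^*)|=|Y_kF|\leq\|F\|\,|Y_k|$.

The lower bounds are trivial if $F=0$. Otherwise, fix $N$ and $0<\mu<w(F)$. By the first part of Lemma \ref{lem:assign}, we can choose $v$, $\lambda$ and $\Delta$ as in \eqref{eq:stick1}. For large $\omega$, the right side of \eqref{eq:stick1} is negative for each of the finitely many $k<N$. Then \eqref{eq:Dk} holds at $k=N$, and $\tr D_N\geq\omega\mu^{2N}=\mu^{2N}\tr D_0$. Let $\mu\uparrow w(F)$. The same argument with \eqref{eq:stick2} and $\mu\uparrow\|F\|$ treats arbitrary classes. \qed

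\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}
For part (a), apply Lemma \ref{lem:main} with choice (I). Here $|Y_k|^2=\tr P_k$ and $g_k=\sqrt{c(\bar K)}+\sqrt\delta$, so summing the geometric series gives the claim.

For part (b), use choice (II) and $\bar K=K^*$. Then $|Y_0|^2=\tr Q_f$ and $g_k\leq\sigma^k\sqrt{c(K^*)}+\sqrt\delta$. Moreover,
\[
|Y_N|\geq\sqrt{1-\sigma^{2(N-1)}}\,|H^{1/2}\Delta_{N-1}|,\qquad\sum_{k<N}w^{N-1-k}\sigma^k\leq Nr^{N-1}.
\]
Lemma \ref{lem:main} now gives the stated bound. \qed

\section{Proof of Theorem \ref{thm:sof}}\label{app:sof}
\paragraph{The plant.}
We work in the original coordinates and may assume that $C$ has full row rank. Choose unit vectors $v\in\ker C$ and $e\in(\ker C)^\perp$, and a vector $r\in\RR^m$ with $r^\top R^{-1}r=1$. Put
\[
\tau=\frac1{2\sqrt\kappa},\qquad a=v+\tau e,\qquad q=\tfrac43a^\top Qa.
\]
For a large parameter $\ell$, define
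\[
f=(\ell+\tfrac12)v-\frac\ell\tau e,\qquad\varepsilon=\frac{q}{q\ell/(2\tau)-e^\top Qa},\qquad b=a+\varepsilon e,\qquad A=af^\top,\qquad B=br^\top.
\]
Then $f^\top a=1/2$, so $\rho(A)=1/2$. The matrix $P=Q+qff^\top$ has $a^\top Pa=q$, so it solves $P=Q+A^\top PA$. Our choice of $\varepsilon$ gives $b^\top Pa=0$. Hence $P^*=P$ and $K^*=0$.

\paragraph{One stage.}
Consider a stage with cost-to-go matrix $P\geq0$ and covariance $\Sigma$. The unconstrained minimizer is $K^u=\theta R^{-1}rf^\top$, where
\[
\theta=\frac{b^\top Pa}{1+b^\top Pb}.
\]
We have $\cT_K(P)=\cT_{K^u}(P)+(K-K^u)^\top(R+B^\top PB)(K-K^u)$. The minimizer on $\cS_C$ is therefore $K=K^u\Pi$, with $\Pi=\Sigma C^\top(C\Sigma C^\top)^{-1}C$.

Put $\alpha=a^\top Pa$, $d=\theta\,b^\top Pa$ and $\zeta=(I-\Pi)^\top f$. By Cauchy--Schwarz, $0\leq d\leq\alpha$. The next cost-to-go matrix and the closed-loop trace are
\begin{equation}\label{eq:sofstep}
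P'=Q+(\alpha-d)ff^\top+d\,\zeta\zeta^\top,\qquad\tr(A-BK)=\tfrac12+\theta(\zeta-f)^\top b.
\end{equation}

The matrix $\Sigma^{-1/2}\Pi\Sigma^{1/2}$ is an orthogonal projector, so $\|I-\Pi\|\leq\sqrt\kappa$. Also, $\Pi v=0$ and $e^\top\Pi=e^\top$. It follows that $\zeta^\top=(\ell+\frac12)v^\top(I-\Pi)$, and hence
\[
\zeta^\top v=\ell+\tfrac12,\qquad|\zeta^\top e|\leq(\ell+\tfrac12)\sqrt\kappa.
\]
Since $\varepsilon\ell\to2\tau$ as $\ell\to\infty$, the following bounds hold for large $\ell$, uniformly in $\Sigma$:
\begin{equation}\label{eq:sofbounds}
\zeta^\top a\geq\ell/2,\qquad|\varepsilon\,\zeta^\top e|\leq2,\qquad|\varepsilon f^\top e|\leq3.
\end{equation}

\paragraph{An invariant region.}
Let $\alpha_0=a^\top Q_fa$ if this number is positive, and let $\alpha_0=a^\top Qa$ otherwise. It does not depend on $\ell$. Consider the conditions
\begin{equation}\label{eq:region}
a^\top Pa\geq\alpha_0,\qquad\varepsilon^2e^\top Pe\leq\tfrac14a^\top Pa.
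\end{equation}
If $a^\top Q_fa>0$, they hold at $P_0$ for large $\ell$. Otherwise $Q_fa=0$, so $K_0=0$ and $P_1=Q$, and they hold at $P_1$ for large $\ell$.

Under \eqref{eq:region}, Cauchy--Schwarz gives $b^\top Pa\geq\alpha/2$ and $b^\top Pb\leq9\alpha/4$. Thus
\[
\theta\geq\theta_0:=\frac{\alpha_0/2}{1+9\alpha_0/4},\qquad d\geq\frac{\theta_0\alpha}2.
\]
Take $\ell$ so large that also $\theta_0\ell^2\geq320$ and $\varepsilon^2e^\top Qe\leq\alpha_0$. By \eqref{eq:sofstep} and \eqref{eq:sofbounds},
\[
a^\top P'a\geq\frac{d\ell^2}4\geq40\alpha,\qquad\varepsilon^2e^\top P'e\leq\alpha_0+9(\alpha-d)+4d\leq10\alpha.
\]
So $P'$ satisfies \eqref{eq:region}. By induction, \eqref{eq:region} holds at $P_k$ for every $k\geq1$.

Finally, \eqref{eq:sofbounds} gives $(\zeta-f)^\top b\geq\ell/2-6$. For $\ell>12$ and $k\geq1$, we obtain
\[
\rho(A-BK_k)\geq\frac{\tr(A-BK_k)}n\geq\frac{\theta_0(\ell/2-6)}n,
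\]
which is at least $\Gamma$ when $\ell$ is large. \qed

\section{Proof of Lemma \ref{lem:assign}}\label{app:assign}
The map $v\mapsto S=S_v$ identifies $\CC^n$ with $\RR^{2\times n}$. For real $M$, the relation $v^{\ct}M=\lambda v^{\ct}$ is equivalent to
\[
SM=\Lambda S,\qquad\Lambda=\begin{bmatrix}\re\lambda&-\im\lambda\\\im\lambda&\re\lambda\end{bmatrix}.
\]
The conditions imposed on $S$ below are invariant under scaling, so density in $\RR^{2\times n}$ gives density on the sphere.

If $\rank B\geq2$, then $SB$ has rank two outside the zero set of a nonzero polynomial in $S$. For such $S$, the equation $SB\Delta_0=SF-\Lambda S$ has a real solution. This proves the first claim.

Put $M_0=F-B\Delta_0$. It leaves $\cN=\ker S$ invariant. If $n=2$, then $M_0$ is similar to $\Lambda$ and the second claim follows. It remains to treat $\rank B\geq3$.

\paragraph{Avoiding zeros.}
We show that, outside the zero set of another nonzero polynomial in $S$,
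\begin{equation}\label{eq:nozeros}
\rank\big(S(zI-F)^{-1}B\big)=2\qquad\text{for all }z\in\CC\setminus\operatorname{spec}F.
\end{equation}
Fix such a $z$ and a nonzero row $\xi\in\CC^{1\times2}$. The equation $\xi S(zI-F)^{-1}B=0$ defines a linear subspace of $\CC^{2\times n}$ of codimension $\rank B\geq3$. The pairs $(z,[\xi])$ range over the complex surface $(\CC\setminus\operatorname{spec}F)\times\mathbb P^1$. So the triples $(z,[\xi],S)$ satisfying the equation form a variety of dimension at most $2+(2n-3)<2n$. Its projection to $\CC^{2\times n}$ lies in the zero set of a nonzero polynomial. The real points of this zero set are nowhere dense in $\RR^{2\times n}$.

\paragraph{Stabilizing the remaining modes.}
Fix a real $S$ that satisfies \eqref{eq:nozeros} and $\rank SB=2$. Let the columns of $E$ span $\ker(SB)$. Then the range of $BE$ lies in $\cN$. We claim that the pair $(M_0|_{\cN},BE)$ is stabilizable.

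If it is not, the Hautus test gives a number $z$ with $|z|\geq1$ and a complex row $y$ that does not vanish on $\cN$, such that $y(zI-M_0)$ vanishes on $\cN$ and $yBE=0$. The last condition implies $yB=\beta SB$ for some row $\beta$. Replace $y$ by $y-\beta S$. This preserves the stated properties and makes $yB=0$. Therefore
\[
y(zI-F)=y(zI-M_0)=\xi S
\]
for some row $\xi$. Since $F$ is Schur, $y=\xi S(zI-F)^{-1}$. Now $yB=0$ and \eqref{eq:nozeros} force $\xi=0$, so $y=0$. This contradiction proves the claim.

Hence there is a real $\Delta_1$ such that $M=M_0-BE\Delta_1$ is Schur on $\cN$. We still have $SM=\Lambda S$. In a basis adapted to $\cN$, the matrix $M$ is block triangular, with one Schur diagonal block and the other equal to $\Lambda$. Since $\|\Lambda^j\|=|\lambda|^j$, this gives $\|M^j\|=O(|\lambda|^j)$ whenever $|\lambda|>1$. Taking $\Delta=\Delta_0+E\Delta_1$ completes the proof. \qed

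\end{document}
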